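# IMPROVING ON THE MLE OF A BOUNDED MULTIVARIATE NORMAL MEAN IN EVERY NORM AT ONCE

Claude

*Autonomous unpublished manuscript*

Let $X\sim N_p(\theta,I_p)$, with $\theta$ in a ball of radius $m$. We ask how far dominance over the maximum likelihood estimator can be freed from the choice of squared error loss. For all $m>0$, $p\ge2$ and $q_0<\infty$, we construct one estimator whose risk is strictly smaller, at every $\theta$, under every power $N^q$, $1\le q\le q_0$, of every nonzero seminorm $N$. Such an estimator also exists on every convex body with a smooth boundary and no facet. We then establish the limits of this phenomenon. On the ball, an estimator which improves under every norm must take values outside the parameter space. The bound on the exponent cannot be removed for any convex body. On a simple polytope, no estimator improves under squared error and suitable quantile losses together. Finally, on a ball with $p\ge5$, no estimator multiplies the mean squared errors of all linear functionals by a factor below $1-13/(p-4)$.

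*Key words and phrases.* Maximum likelihood estimator, restricted parameter space, simultaneous dominance, absolute error loss, matrix loss, convex body.

## 1. Introduction.

A statistician who knows that a mean vector is bounded may still not know how the error of an estimate will be measured, or which linear combinations of it will be used. It is then desirable that a replacement for the standard estimator be better under many losses. We study this question for $X\sim N_p(\theta,I_p)$, with $\theta$ in $\Theta(m)=\{\theta:\|\theta\|\le m\}$ or, more generally, in a convex body $\Theta$. The maximum likelihood estimator $\delta_{\rm mle}$ is the projection of $X$ on the parameter space.

Under squared error, the inadmissibility of $\delta_{\rm mle}$ is classical [Sacks (1963), Moors (1981), Charras and van Eeden (1991)]. Marchand and Perron (2001) obtained explicit improvements on $\Theta(m)$ for all $(m,p)$, each of which shrinks $\delta_{\rm mle}$. They include the Bayes estimator for the uniform prior on the sphere when $m\le\sqrt p$. Fourdrinier and Marchand (2010) found the exact range of radii for that estimator, whose endpoint is asymptotic to $\sqrt{2p}$. Marchand and Strawderman (2004) survey the area.

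The loss matters in these results. Iwasa and Moritani (1997) proved that, for $p=1$, $\delta_{\rm mle}$ is Bayes and admissible under absolute error; see also Kucerovsky, Marchand, Payandeh and Strawderman (2009). In the unrestricted problem, improvement under a class of losses was studied by Brown (1975) and Hwang (1985). There, each $a'X$ is admissible for $a'\theta$, so no estimator improves on $X$ for all linear functionals. The matrix loss results of Abu-Shanab, Kent and Strawderman (2012) and Matsuda and Strawderman (2022) concern linear combinations of the columns of an unrestricted mean matrix. We know of no earlier result on dominating a restricted maximum likelihood estimator under all norms simultaneously.

We show that the univariate problem is exceptional. Let $Q\subset[1,\infty)$ contain $1$. On $\Theta(m)$, a single estimator dominates $\delta_{\rm mle}$ under $N^q$, for every norm $N$ and every $q\in Q$, *if and only if $p\ge2$ and $Q$ is bounded*. Moreover, *every such estimator leaves the parameter space with positive probability*. Thus neither a posterior mean nor any of the improvements of Marchand and Perron has this property, however small $m$ may be.

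Section 3 contains the dominance results: a construction for the ball, an existence theorem for smooth convex bodies without facets, and a result for quadratic losses on any convex body. Section 4 contains the lower bounds. They include a sharp inequality showing that, within the parameter space, any gain in squared error is paid for in absolute error on the boundary. They also include the exact radius up to which shrinkage can reduce the mean squared error of every linear functional. For $p\ge2$, this radius lies between $1$ and $\sqrt2$. We begin in Section 2 with notation and three lemmas.

## 2. Definitions and preliminaries.

Throughout, $\varphi$ is the $N_p(0,I_p)$ density and $\Theta$ is a convex body, that is, a compact convex set with nonempty interior. We write $\sigma$ for surface measure on $\partial\Theta$ and $n(y)$ for the outer unit normal, which is defined $\sigma$-a.e. Estimators which agree almost everywhere are identified. For a loss $L$, the risk is
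$$R_L(\theta,\delta)=\mathrm E_\theta L(\delta(X)-\theta).$$
We omit the subscript for squared error, and we set
$$A_a(\theta,\delta)=\mathrm E_\theta|a'(\delta(X)-\theta)|,\qquad M(\theta,\delta)=\mathrm E_\theta(\delta(X)-\theta)(\delta(X)-\theta)'.$$

We call $\Theta$ *regular* if $p\ge2$, each boundary point has exactly one supporting hyperplane, and each supporting hyperplane meets $\Theta$ in a $\sigma$-null set. The boundary is then a $C^1$ hypersurface and $n$ is continuous [Schneider (2014), Section 2.2]. Balls, ellipsoids and $\ell_s$ balls with $1<s<\infty$ are regular when $p\ge2$. The *normal chord* at $y\in\partial\Theta$ is the intersection of $\Theta$ with the line $y+\mathbb R\,n(y)$.

For $C\ge1$, let $\mathcal L(C)$ be the class of convex functions $L:\mathbb R^p\to[0,\infty)$, not identically zero, such that $L(0)=0$ and, for all $e\in\mathbb R^p$ and $0\le t\le1$,
$$L(-e)\le C\,L(e),\qquad L((1+t)e)+L((1-t)e)-2L(e)\le Ct^2L(e).\tag{1}$$
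The quantity $(1+t)^q+(1-t)^q-2$ is at most $2t^2$ for $1\le q\le2$, and at most $q(q-1)2^{q-2}t^2$ for $q\ge2$. Hence $\mathcal L(q_0^22^{q_0})$ contains $N^q$ for every nonzero seminorm $N$ and $1\le q\le q_0$. The class $\mathcal L(C)$ also contains the quantile losses $(a'e)_-+C(a'e)_+$, $a\neq0$. It is closed under sums, positive multiples and invertible linear changes of variable.

When working on the ball, we write $x=r\omega$ with $r=\|x\|$, $\lambda=\|\theta\|$ and $\delta_g(x)=g(r)\omega$. With $d\omega$ the uniform probability on the unit sphere, let
$$\Psi(\kappa)=\int e^{\kappa\omega_1}d\omega=\sum_{j\ge0}\mu_{2j}\frac{\kappa^{2j}}{(2j)!},\qquad \mu_{2j}=\int\omega_1^{2j}d\omega.$$
Here $\mu_2=1/p$ and $\mu_4=3\mu_2/(p+2)$. In particular, $\Psi'(\kappa)\ge\kappa/p$ for $\kappa\ge0$.

The first two lemmas are proved in the Appendix. Losses carry the topology of locally uniform convergence.

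**LEMMA 1.** (a) *The zero set of any $L\in\mathcal L(C)$ is a proper linear subspace.*

(b) *The set $\mathcal L_1(C)=\{L\in\mathcal L(C):\max_{\|e\|\le1}L(e)=1\}$ is compact.*

(c) *If $\Theta$ is regular, $\theta\in\Theta$ and $L\in\mathcal L(C)$, then $L$ is differentiable at $y-\theta$ for $\sigma$-a.e. $y\in\partial\Theta$.*

**LEMMA 2.** *Let $\Theta$ be regular. A convex function $F:\mathbb R^p\to\mathbb R$ which is affine on every normal chord is affine on $\Theta$.*

The third lemma reduces simultaneous dominance to a first order calculation. Its second part is the usual separation argument. Priors on pairs of a parameter and a loss appear in Kempthorne (1988).

Let $\mathcal S$ be a compact set of pairs $(\theta,L)$, with $\theta\in\Theta$ and $L$ finite and convex. We call a bounded Borel map $u:\mathbb R^p\to\mathbb R^p$ *eligible* if, for each $(\theta,L)\in\mathcal S$, $L$ is differentiable at $\delta_{\rm mle}(x)-\theta$ for almost every $x$ with $u(x)\ne0$. Writing $\nabla L$ for the vector of right partial derivatives, we set
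$$D_u(\theta,L)=\mathrm E_\theta\big[u(X)'\nabla L(\delta_{\rm mle}(X)-\theta)\big].$$

**LEMMA 3.** (a) *If $u$ is eligible and $D_u<0$ on $\mathcal S$, then there is $\varepsilon_0>0$ such that $R_L(\theta,\delta_{\rm mle}+\varepsilon u)<R_L(\theta,\delta_{\rm mle})$ for all $(\theta,L)\in\mathcal S$ and $0<\varepsilon\le\varepsilon_0$.*

(b) *Let $\mathcal U$ be a linear space of eligible maps. If no $u\in\mathcal U$ has $D_u<0$ on $\mathcal S$, then there is a probability measure $\Pi$ on $\mathcal S$ such that $\int D_u\,d\Pi=0$ for all $u\in\mathcal U$.*

PROOF. The function $h_\varepsilon(\theta,L)=R_L(\theta,\delta_{\rm mle}+\varepsilon u)-R_L(\theta,\delta_{\rm mle})$ is continuous on $\mathcal S$ and convex in $\varepsilon$. By dominated convergence, its derivative at $\varepsilon=0$ exists and equals $D_u$. In case (a), the open sets $\{h_\varepsilon<0\}$ increase as $\varepsilon\downarrow0$ and cover $\mathcal S$. One of them is therefore equal to $\mathcal S$.

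For (b), note that $D_u=\inf_{\varepsilon>0}h_\varepsilon/\varepsilon=\sup_{\varepsilon<0}h_\varepsilon/\varepsilon$, so that $D_u$ is continuous. In the space of continuous functions on $\mathcal S$, the subspace $\{D_u:u\in\mathcal U\}$ misses the open cone of strictly negative functions. The Hahn–Banach theorem gives a nonzero positive functional which vanishes on this subspace, and the Riesz theorem gives $\Pi$. □

## 3. Simultaneous dominance results.

Theorem 1 treats the ball and Theorem 2 treats regular bodies. Theorem 3 shows that, for quadratic losses alone, no regularity is needed and the estimator may be kept in $\Theta$.

The idea for the ball is the following. A convex function has a smaller average over a smaller concentric sphere. Pulling $\delta_{\rm mle}$ inward would therefore help under every convex loss if the direction of $X$ were uniform. Given $\|X\|=r$, this holds for all $\theta$ only in the limit $r=0$. However, the likelihood is analytic in $r$, so a *signed* combination of radii $r>m$ can imitate $r=0$. Small oscillating perturbations were used, under squared error, by Shao and Strawderman (1996) for a positive mean.

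Let $z=m(m+1)$, and choose an integer $k$ so large that
$$\tau:=(k+1)^2(4m+2)^k\,\frac{e^{z}z^{k+1}}{(k+1)!}<\frac{m^2e^{-m^2}}{8p}.\tag{2}$$
With $P_j$ the Legendre polynomials, put
$$w(r)=\sum_{j=0}^k(2j+1)P_j(-2m-1)P_j(2r-2m-1),\qquad \eta=\frac{(p+1)e^{-m^2/2}}{2m^{p+1}},$$
and
$$g_\varepsilon(r)=\begin{cases}(1+\varepsilon\eta)\,r,& r\le m,\\ m-\varepsilon\,r^{1-p}e^{r^2/2}w(r),& m<r<m+1,\\ m,& r\ge m+1.\end{cases}$$
None of $k$, $w$ and $\eta$ depends on the class of losses.

**THEOREM 1.** *Let $p\ge2$, $m>0$ and $C\ge1$. There is $\varepsilon_0=\varepsilon_0(m,p,C)>0$ such that, for $0<\varepsilon\le\varepsilon_0$,*
$$R_L(\theta,\delta_{g_\varepsilon})<R_L(\theta,\delta_{\rm mle})\quad\text{for all }\theta\in\Theta(m)\text{ and all }L\in\mathcal L(C).$$

PROOF. Write $\delta_{g_\varepsilon}=\delta_{\rm mle}+\varepsilon u$ and take $\mathcal S=\Theta(m)\times\mathcal L_1(C)$. Convex functions are differentiable almost everywhere, so Lemma 1(c) shows that $u$ is eligible. By Lemma 3(a), it suffices to prove that $D_u<0$.

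The polynomials $\sqrt{2j+1}\,P_j(2r-2m-1)$ are orthonormal on $(m,m+1)$. Hence $\int_m^{m+1}w(r)T(r)\,dr=T(0)$ for every polynomial $T$ of degree at most $k$. We have $|P_j|\le1$ on $[-1,1]$ and $|P_j(t)|\le(2|t|)^j$ for $|t|\ge1$, so $|w|\le(k+1)^2(4m+2)^k$ on $(m,m+1)$. Expanding $e^{rs}$ to order $k$ in $r$, we obtain
$$|W(s)-1|\le\tau\quad\text{for }|s|\le m,\qquad\text{where }W(s)=\int_m^{m+1}w(r)e^{rs}dr.\tag{3}$$

Fix $(\theta,L)$. Let $F=L(\cdot-\theta)$ and $F_\omega'(r)=\omega'\nabla F(r\omega)$. In polar coordinates, $D_u(\theta,L)$ is a positive multiple of $\eta I_1-I_2$, where
$$I_1=\int\!\!\int_0^mF'_\omega(r)\,r^pe^{-r^2/2+r\omega'\theta}dr\,d\omega,\qquad I_2=\int F'_\omega(m)\,W(\omega'\theta)\,d\omega.$$
Let $a$ be a subgradient of $F$ at $0$ and put $\Delta=\int F_\omega'(m)\,d\omega$. By convexity, for almost all $\omega$ and $r<m$,
$$0\le F'_\omega(r)-a'\omega\le F'_\omega(m)-a'\omega.$$
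The right side has integral $\Delta$ in $\omega$, so $\Delta\ge0$. Also, $0=F(\theta)\ge F(0)+a'\theta$. For $\theta\ne0$, this gives
$$\int a'\omega\;e^{r\omega'\theta}d\omega=\frac{a'\theta}{\lambda}\Psi'(r\lambda)\le-\frac rpF(0),$$
and the bound also holds for $\theta=0$, when both ends vanish. Splitting $F'_\omega(r)$ into $F'_\omega(r)-a'\omega$ and $a'\omega$, we find
$$\eta I_1\le\eta\,\frac{m^{p+1}e^{m^2/2}}{p+1}\Delta-\eta\,\frac{m^{p+2}e^{-m^2/2}}{p(p+2)}F(0)\le\frac\Delta2-\frac{me^{-m^2}}{4p}F(0).$$

Next, for almost all $\omega$,
$$F'_\omega(m)\ge\frac{F(m\omega)-F(0)}m\ge-\frac{F(0)}m.\tag{4}$$
Thus $\int|F'_\omega(m)|\,d\omega\le\Delta+2F(0)/m$, and (3) gives $I_2\ge\Delta-\tau(\Delta+2F(0)/m)$. Altogether,
$$\eta I_1-I_2\le-\Big(\frac12-\tau\Big)\Delta-\Big(\frac{me^{-m^2}}{4p}-\frac{2\tau}m\Big)F(0).$$
Both parentheses are positive by (2). If $\Delta=F(0)=0$, then (4) forces $F$ to vanish on the sphere of radius $m$, and hence on the ball. This contradicts Lemma 1(a), so $D_u<0$. □

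A general body has no center through which all normals pass. Analytic continuation along each normal line is still available, and Lemma 2 takes the place of symmetry.

**THEOREM 2.** *Let $\Theta$ be regular and $C\ge1$. There is an estimator $\delta$, which may be taken uniformly as close to $\delta_{\rm mle}$ as desired, such that $R_L(\theta,\delta)<R_L(\theta,\delta_{\rm mle})$ for all $\theta\in\Theta$ and all $L\in\mathcal L(C)$.*

PROOF. Take $\mathcal S=\Theta\times\mathcal L_1(C)$. The map $(y,t)\mapsto y+tn(y)$ is a homeomorphism of $\partial\Theta\times(0,\infty)$ onto the complement of $\Theta$. Let $\nu$ be Lebesgue measure on $\Theta$, and the image of $\sigma(dy)\,dt$ outside $\Theta$. For a Borel set $B$ disjoint from $\Theta$, let $B_t$ be its part at distance $t$ from $\Theta$. Since $\delta_{\rm mle}$ is 1-Lipschitz, the coarea formula gives
$$\nu(B)=\int_0^\infty\sigma(\delta_{\rm mle}(B_t))\,dt\le\int_0^\infty\mathcal H^{p-1}(B_t)\,dt=\operatorname{vol}(B).$$
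So $\nu$ has a density $J\le1$. Let $\mathcal U$ consist of the maps $Jv$ with $v$ bounded and Borel. They are eligible by Lemma 1(c). By Lemma 3, it suffices to show that no probability measure $\Pi$ on $\mathcal S$ satisfies $\int D_u\,d\Pi=0$ for all $u\in\mathcal U$.

Suppose that $\Pi$ does, and define
$$G_x(d)=\int L(d-\theta)\varphi(x-\theta)\,d\Pi,\qquad \Gamma(x,d)=\int\nabla L(d-\theta)\varphi(x-\theta)\,d\Pi.$$
The function $G_x(d)$ is continuous in $(x,d)$ and convex in $d$. By Fubini's theorem, $\Gamma(x,\delta_{\rm mle}(x))=0$ for $\nu$-a.e. $x$. Fubini's theorem also shows that, for a.e. $d\in\Theta$ and for $\sigma$-a.e. $d\in\partial\Theta$, $L$ is differentiable at $d-\theta$ for $\Pi$-a.e. pair. At such $d$, $\Gamma(x,d)$ is the gradient of $G_x$ for every $x$. It follows, first for almost all $x$ and then by continuity, that
$$x\text{ minimizes }G_x\quad\text{for all }x\in\Theta.\tag{5}$$
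For $\sigma$-a.e. $y$, the function $t\mapsto\Gamma(y+tn(y),y)$ vanishes for a.e. $t>0$. It is real analytic, since $\theta$ and $\nabla L(y-\theta)$ are bounded on $\mathcal S$. Hence it vanishes for all real $t$. By the continuity of $G$ and $n$,
$$y\text{ minimizes }G_{y+tn(y)}\quad\text{for all }y\in\partial\Theta\text{ and all }t\in\mathbb R.\tag{6}$$

Let $[y,y^*]$ be the normal chord at $y$. By (5) and (6), both endpoints minimize $G_{y^*}$, which is therefore constant on the chord. Thus
$$\int\Big[L(y-\theta)+L(y^*-\theta)-2L\Big(\frac{y+y^*}2-\theta\Big)\Big]\varphi(y^*-\theta)\,d\Pi=0.$$
The integrand is continuous and nonnegative, so it vanishes on the support of $\Pi$. For each pair in the support, $L(\cdot-\theta)$ is then affine on every normal chord. By Lemma 2, $L(x-\theta)=a'(x-\theta)$ for all $x\in\Theta$, with $a=a(\theta,L)$.

In the interior of $\Theta$, (5) now reads $\int a\,\varphi(x-\theta)\,d\Pi=0$. Taking the divergence in $x$ yields
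$$\int L(x-\theta)\varphi(x-\theta)\,d\Pi=0.$$
So $L(\cdot-\theta)$ vanishes on $\Theta$ for each pair in the support of $\Pi$. This contradicts Lemma 1(a). □

**COROLLARY 1.** *Let $X\sim N_p(\theta,\Sigma)$ with $\Sigma$ known and positive definite, let $\Theta$ be regular, and let $1\le q_0<\infty$. One estimator has strictly smaller risk than the maximum likelihood estimator, at every $\theta\in\Theta$, under all losses $N^q$ with $N$ a nonzero seminorm and $1\le q\le q_0$.*

This follows from Theorem 2 applied to $\Sigma^{-1/2}X$, since regularity and the class of losses are preserved by invertible linear maps.

**THEOREM 3.** *For every $p\ge1$ and every convex body $\Theta$, there is an estimator $\delta$ with values in $\Theta$ such that $M(\theta,\delta_{\rm mle})-M(\theta,\delta)$ is positive definite for all $\theta\in\Theta$.*

PROOF. Apply Lemma 3 to the losses $e'Ve$, with $V$ positive semidefinite of trace one. Let $\mathcal U$ consist of the bounded Borel maps vanishing outside a closed ball $B$ in the interior of $\Theta$. For small $\varepsilon$, $\delta_{\rm mle}+\varepsilon u$ takes its values in $\Theta$. A measure $\Pi$ as in Lemma 3(b) would satisfy $\int V(x-\theta)\varphi(x-\theta)\,d\Pi=0$ on $B$, and hence on $\mathbb R^p$ by analyticity. Multiplying by $x'$ and integrating over $x$ gives $\int\operatorname{tr}V\,d\Pi=0$, which is false. □

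## 4. Limits on simultaneous dominance.

In Section 4.1, we show that the estimators of Theorems 1 and 2 cannot be kept in the parameter space, that the growth of the losses must be bounded, and that Theorem 2 fails for simple polytopes. Section 4.2 returns to the shrinkage estimators of Marchand and Perron and bounds the size of the possible gain.

### 4.1. Lower bounds and admissibility results.

Let $f(x)=\int_\Theta\varphi(x-\theta)\,d\theta$. The divergence theorem, applied to the field $\theta\mapsto(\theta-d)\varphi(x-\theta)$, gives
$$\int_{\partial\Theta}n(\theta)'(\theta-d)\varphi(x-\theta)\,\sigma(d\theta)=\int_\Theta\big[p-(d-\theta)'(x-\theta)\big]\varphi(x-\theta)\,d\theta.$$
Since $\|d-\theta\|^2-2(d-\theta)'(x-\theta)=\|d-x\|^2-\|x-\theta\|^2$, we obtain
$$\frac12\int_\Theta\|d-\theta\|^2\varphi(x-\theta)\,d\theta+\int_{\partial\Theta}n(\theta)'(\theta-d)\varphi(x-\theta)\,\sigma(d\theta)=\frac{f(x)}2\|d-x\|^2+c(x),\tag{7}$$
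where $c(x)$ does not depend on $d$. Hartigan (2004) used the divergence theorem with the uniform prior on a convex set to improve on $X$. Here it gives a lower bound.

**THEOREM 4.** *Let $\Theta$ be any convex body and let $\delta$ take its values in $\Theta$. Then*
$$\begin{aligned}\int_{\partial\Theta}&\big[A_{n(\theta)}(\theta,\delta)-A_{n(\theta)}(\theta,\delta_{\rm mle})\big]\sigma(d\theta)\\&\ge\frac12\int_\Theta\big[R(\theta,\delta_{\rm mle})-R(\theta,\delta)\big]d\theta+\frac12\int_\Theta \mathrm E_\theta\|\delta(X)-\delta_{\rm mle}(X)\|^2d\theta,\end{aligned}$$
*with equality if $\delta=\delta_{\rm mle}$ outside $\Theta$. In particular, if $\delta$ dominates $\delta_{\rm mle}$ under squared error, it has strictly larger absolute error risk for some linear functional at some boundary point.*

PROOF. For $d\in\Theta$ and $\theta\in\partial\Theta$, we have $n(\theta)'(\theta-d)=|n(\theta)'(d-\theta)|$. Subtract (7) at $d=\delta_{\rm mle}(x)$ from (7) at $d=\delta(x)$, and integrate over $x$. It remains to use the projection inequality
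$$\|\delta(x)-x\|^2-\|\delta_{\rm mle}(x)-x\|^2\ge\|\delta(x)-\delta_{\rm mle}(x)\|^2,$$
which is an equality if $x\in\Theta$ or $\delta(x)=\delta_{\rm mle}(x)$. □

On the ball, absolute errors alone rule out an improvement. The proof mixes, over all diameters, a univariate prior under which the maximum likelihood estimator is a posterior median. The existence of such a prior, and thus the case $p=1$ below, is due to Iwasa and Moritani (1997). We include a short derivation.

**THEOREM 5.** *Let $\delta$ take its values in $\Theta(m)$. If $A_a(ta,\delta)\le A_a(ta,\delta_{\rm mle})$ for all unit vectors $a$ and all $|t|\le m$, then $\delta=\delta_{\rm mle}$. For $p=1$, the condition on the values of $\delta$ may be dropped.*

PROOF. Let $Y$ have density $|y|e^{-y^2/2}/2$ on $\mathbb R$. Consider the Markov chain on $[-m,m]$ which moves from $t$ to the point of $[-m,m]$ nearest to $t+Y$. It is a Feller chain on a compact space, so it has a stationary law $\pi$. On $(-m,m)$, $\pi$ has the density $s\mapsto\frac12\int|s-t|e^{-(s-t)^2/2}\pi(dt)$. This density is positive, because $\pi$ has no atom there. For $s\in\mathbb R$ and $|c|<m$, put
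$$H(s,c)=\int\operatorname{sgn}(c-t)\,e^{-(s-t)^2/2}\pi(dt).$$
For $t\ne c$, we have $\mathrm P(t+Y\le c)=1_{\{t<c\}}-\frac12\operatorname{sgn}(c-t)e^{-(c-t)^2/2}$. Stationarity therefore gives $H(c,c)=0$. Consequently,
$$(s-c)H(s,c)=e^{-(s-c)^2/2}\int(s-c)\operatorname{sgn}(c-t)\big[e^{(s-c)(t-c)}-1\big]e^{-(c-t)^2/2}\pi(dt)\le0.\tag{8}$$

With $a$ uniform on the unit sphere, let
$$G_x(d)=\iint|a'd-t|\,\varphi(x-ta)\,\pi(dt)\,da.$$
Since $\pi$ has a positive density on $(-m,m)$, $G_x$ is strictly convex on $\Theta(m)$. It is invariant under the orthogonal maps which fix $x=r\omega$. Its unique minimizer over $\Theta(m)$ is thus of the form $b\omega$. Write $\varphi(x-ta)=\psi(x,a)e^{-(a'x-t)^2/2}$, with $\psi>0$. For $|b|<m$,
$$(r-b)\frac{d}{db}G_x(b\omega)=\int(r-b)\,a'\omega\;H(r\,a'\omega,\,b\,a'\omega)\,\psi(x,a)\,da\le0$$
by (8). Hence the minimizer is $(r\wedge m)\omega=\delta_{\rm mle}(x)$. The hypothesis gives $\int G_x(\delta(x))\,dx\le\int G_x(\delta_{\rm mle}(x))\,dx<\infty$, so $\delta=\delta_{\rm mle}$.

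When $p=1$, truncating $\delta$ to $[-m,m]$ strictly lowers the loss wherever it changes $\delta$. The last assertion follows. □

**COROLLARY 2.** *Let $Q\subset[1,\infty)$. Call $\delta\ne\delta_{\rm mle}$ a $Q$-improvement if $R_{N^q}(\theta,\delta)\le R_{N^q}(\theta,\delta_{\rm mle})$ for all $\theta\in\Theta$, all norms $N$ and all $q\in Q$.*

(a) *Let $\Theta$ be any convex body and let $1,2\in Q$. Every $Q$-improvement leaves $\Theta$ with positive probability, and none exists if $Q$ is unbounded.*

(b) *Let $\Theta=\Theta(m)$ and let $1\in Q$. Every $Q$-improvement leaves $\Theta(m)$ with positive probability, and one exists if and only if $p\ge2$ and $Q$ is bounded.*

PROOF. Each seminorm $|a'e|$ is a decreasing limit of norms, so the risk inequalities extend to these seminorms. The assertions on leaving the parameter space then follow from Theorems 4 and 5.

Let $Q$ be unbounded. Fix $a$, and let $\theta$ minimize $a'\theta$ over $\Theta$. Taking $q$th roots and letting $q\to\infty$ in $Q$, we get $|a'(\delta(x)-\theta)|\le\max_{y\in\Theta}a'(y-\theta)$ a.e. Hence $a'\delta(x)\le\max_{y\in\Theta}a'y$ a.e. Using a countable dense set of vectors $a$, we conclude that $\delta(x)\in\Theta$ a.e., a contradiction.

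The rest of (b) follows from Theorem 1 and from the last assertion of Theorem 5. □

A polytope is *simple* if exactly $p$ facets meet at each vertex. Examples are boxes and bounded order restrictions. For these sets, leaving the parameter space does not help.

**THEOREM 6.** *Let $\Theta$ be a simple polytope with outer unit facet normals $n_i$, and let $C$ be sufficiently large, depending on $\Theta$. Suppose that the risk of $\delta$ is at most that of $\delta_{\rm mle}$ on $\Theta$, under squared error and under each loss $(n_i'e)_-+C(n_i'e)_+$. Then $\delta=\delta_{\rm mle}$.*

PROOF. Write $\Theta=\{\theta:s_i(\theta)\ge0\text{ for all }i\}$, with $s_i(\theta)=h_i-n_i'\theta$. Let $f_i(x)$ be the integral of $\varphi(x-\theta)$ over the $i$th facet. Combine Lebesgue measure on $\Theta$ and the loss $\|e\|^2/2$ with surface measure on each facet and the corresponding quantile loss. By (7), the unnormalized posterior loss is
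$$G_x(d)=\frac{f(x)}2\|d-x\|^2+(C+1)\sum_if_i(x)(n_i'd-h_i)_++c(x).$$
This function is strictly convex. It suffices to show that $y=\delta_{\rm mle}(x)$ minimizes it over $\mathbb R^p$.

Let $v$ be a vertex which maximizes $(x-y)'\theta$ over $\Theta$, and number the facets through $v$ from $1$ to $p$. Then $x-y=\sum_{i\le p}t_in_i$ with $t_i\ge0$. As $y$ is also a maximizer, $t_i>0$ implies $s_i(y)=0$. Thus $0$ is a subgradient of $G_x$ at $y$, provided that
$$t_if(x)\le(C+1)f_i(x),\qquad i=1,\dots,p.\tag{9}$$
Now
$$\varphi(x-\theta)=\varphi(x-y)\exp\Big\{-\sum_{j\le p}t_js_j(\theta)-\frac12\|\theta-y\|^2\Big\},$$
and $\|\theta-y\|$ is at most the diameter of $\Theta$. In the affine coordinates $(s_1,\dots,s_p)$, $\Theta$ contains a cube $[0,\alpha]^p$ and is contained in a cube $[0,\beta]^p$. Hence, with a constant $K$ depending only on $\Theta$,
$$\frac{t_if(x)}{f_i(x)}\le K\,t_i\int_0^\beta e^{-t_is}ds\;\prod_{j\ne i}\frac{\int_0^\beta e^{-t_js}ds}{\int_0^\alpha e^{-t_js}ds}\le K\Big(\frac\beta\alpha\Big)^{p-1}.$$
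There are finitely many vertices, so (9) holds for all $x$ when $C$ is large. □

### 4.2. Linear functionals on the ball and further comments.

The estimators covered by the dominance theorems of Marchand and Perron (2001) are of the form $\delta_g$ with $g(r)\le r\wedge m$. We now determine when an estimator of this form can improve on all linear functionals under squared error.

**THEOREM 7.** *Let $p\ge2$. The equation $\Psi'(\kappa)=\Psi''(\kappa)$ has a unique positive root $\kappa_p$, and $1<\kappa_p<2$.*

(a) *If $m^2<\kappa_p$, there is $g$ with $0\le g(r)\le r\wedge m$ such that $M(\theta,\delta_{\rm mle})-M(\theta,\delta_g)$ is positive definite on $\Theta(m)$.*

(b) *If $m^2\ge\kappa_p$, $g(r)\le r\wedge m$ and $\delta_g\ne\delta_{\rm mle}$, then $\theta'M(\theta,\delta_g)\theta>\theta'M(\theta,\delta_{\rm mle})\theta$ whenever $\|\theta\|=m$.*

PROOF. The function $\Psi'(\kappa)-\Psi''(\kappa)$ is strictly increasing, its derivative being $\int\omega_1^2(1-\omega_1)e^{\kappa\omega_1}d\omega$. Let $\Lambda=\Psi'/\Psi''$. The coefficients of $\kappa^{2j+1}$ in $\Psi'$ and in $\kappa\Psi''$ have the ratio $1/(2j+1)$. Hence $\Lambda(\kappa)/\kappa$ decreases strictly from $1$, and $\Psi'(1)<\Psi''(1)$. On the other hand,
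$$\Psi'(2)-\Psi''(2)=\mu_2-\sum_{j\ge1}\mu_{2j+2}\frac{4^j(2j-1)}{(2j+1)!}\ge\mu_2-\mu_4(1+e^{-2})>0,$$
since $\mu_4\le3\mu_2/4$. This proves the first assertion, and shows that $\Lambda(\kappa)<1$ exactly when $\kappa<\kappa_p$.

At $\theta=(\lambda,0,\dots,0)'$, the matrix $M(\theta,\delta_g)$ is diagonal, with entries $\mathrm E(g\,\omega_1-\lambda)^2$ and $\mathrm E\,g^2\omega_j^2$, $j\ge2$. Given $\|X\|=r$, the direction $\omega$ has density $e^{\lambda r\omega_1}/\Psi(\lambda r)$. With $h=r\wedge m$, the conditional gain over $\delta_{\rm mle}$ in the first entry is
$$(h-g(r))\big(h+g(r)-2\lambda\Lambda(\lambda r)\big)\frac{\Psi''(\lambda r)}{\Psi(\lambda r)}.\tag{10}$$

In case (a), take a nondegenerate compact interval $I\subset(m,\kappa_p/m)$. The maximum $b$ of $\lambda\Lambda(\lambda r)$ over $0\le\lambda\le m$ and $r\in I$ is less than $m$. Setting $g=b$ on $I$ and $g=h$ elsewhere strictly lowers every diagonal entry.

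In case (b), take $\lambda=m$. For $r\ge m$, we have $m\Lambda(mr)\ge m$. For $r<m$, the monotonicity of $\Lambda(\kappa)/\kappa$ gives $m\Lambda(mr)\ge r\Lambda(m^2)\ge r$. So (10) is nonpositive, and it is negative wherever $g(r)<h$. □

By Theorem 3, improvements for all linear functionals still exist when $m^2\ge\kappa_p$. The last result shows that, for every radius, they are small in high dimensions. This contrasts with total squared error, where $\sup_\theta R(\theta,0)/R(\theta,\delta_{\rm mle})\to1/2$ as $m\to0$.

**THEOREM 8.** *Let $p\ge5$ and $m>0$. If an estimator $\delta$ satisfies $a'M(\theta,\delta)a\le\gamma\,a'M(\theta,\delta_{\rm mle})a$ for all $a\in\mathbb R^p$ and $\theta\in\Theta(m)$, then $\gamma\ge1-13/(p-4)$.*

PROOF. By Jensen's inequality, averaging $\delta$ over the orthogonal group preserves the hypothesis. So let $\delta=\delta_g$. At $\theta=(m,0,\dots,0)'$, put
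$$S(\delta)=M_{22}(\theta,\delta)^{1/2}+m^{-1}M_{11}(\theta,\delta)^{1/2}.$$
Integration by parts on the sphere gives $\Psi'(\kappa)=\kappa\int\omega_2^2e^{\kappa\omega_1}d\omega$. Conditioning on $\|X\|$, we deduce that
$$\alpha:=m^{-1}\mathrm E\,\delta_1(X)=\mathrm E\,X_2\delta_2(X).$$
Therefore $M_{22}\ge\alpha^2$ and $M_{11}\ge m^2(1-\alpha)^2$. It follows that $S(\delta)\ge1$ and $\gamma\ge S(\delta_{\rm mle})^{-2}$.

It remains to bound $S(\delta_{\rm mle})$; from now on, $\alpha$ refers to $\delta_{\rm mle}$. Let $U=1\wedge(m/\|X\|)$ and $b=m/\sqrt{m^2+p-4}$. If $K$ is Poisson with mean $m^2/2$, then $\mathrm E\|X\|^{-2}=\mathrm E(p-2+2K)^{-1}$, and
$$(m^2+p-4)\,\mathrm E\|X\|^{-2}=\mathrm E\frac{2K}{p-4+2K}+\mathrm E\frac{p-4}{p-2+2K}\le1.$$
Hence $\mathrm EU^2\le b^2$. The Jacobian of $\delta_{\rm mle}$ has operator norm $U$. By the Gaussian Poincaré inequality, each coordinate of $\delta_{\rm mle}(X)$ thus has variance at most $b^2$, and
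$$S(\delta_{\rm mle})\le b+\big[(1-\alpha)^2+b^2/m^2\big]^{1/2}.$$

Stein's identity gives $\alpha=\mathrm E\,U(1-\omega_2^21_{\{\|X\|>m\}})$. Given $\|X\|=r$, the mean of $\omega_2^2$ is $\Psi'(\kappa)/(\kappa\Psi(\kappa))$ with $\kappa=mr$. This is at most $1/p$ [Marchand and Perron (2001), Lemma 2(b)]. So $(1-1/p)\mathrm EU\le\alpha\le b$.

Let $T=\|X\|^2-m^2-p$. Then $(m^2-\|X\|^2)_+\le T^2/(4p)$ and $\mathrm ET^2=2p+4m^2$, whence
$$\mathrm E(\|X\|^2\vee m^2)\le(m^2+p)(1+1/p).$$
Jensen's inequality now gives
$$\alpha\ge\Big(1-\frac1p\Big)\Big(1+\frac1p\Big)^{-1/2}\Big(1-\frac4p\Big)^{1/2}b\ge\Big(1-\frac{11}{2p}\Big)b.$$
Finally, $b^2/m^2=(1-b^2)/(p-4)\le2(1-b)/(p-4)$. By the triangle inequality,
$$S(\delta_{\rm mle})\le b+(b-\alpha)+\Big[(1-b)^2+\frac{2(1-b)}{p-4}\Big]^{1/2}\le1+\frac{11}{2p}+\frac1{p-4}\le1+\frac{13}{2(p-4)}.$$
The result follows from $(1+t)^{-2}\ge1-2t$. □

**REMARK 1.** Let $\delta$ be an estimator from Theorem 1. Projecting it on the ball lowers its squared error risk further. By Corollary 2, however, the projected estimator is worse than $\delta_{\rm mle}$ under some norm at some $\theta$. One may instead truncate each $a'\delta$ to the range of $a'\theta$. This keeps the gain for every linear functional, but the truncated estimates are then not always the functionals of a single vector.

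**REMARK 2.** The constant $\varepsilon_0$ of Theorem 1 comes from compactness, and Theorems 2 and 3 are existence results. We make no claim that the gains are of practical size. Theorems 2 and 6 also leave open the convex bodies which are neither regular nor simple polytopes.

## APPENDIX

PROOF OF LEMMA 1. (a) Taking $t=1$ in (1) gives $L(2e)\le(C+2)L(e)$. The zero set is thus convex, symmetric and closed under doubling, so it is a subspace. It is proper because $L\not\equiv0$.

(b) By the same inequality, the members of $\mathcal L_1(C)$ are uniformly bounded on bounded sets. Being convex, they are uniformly Lipschitz on bounded sets. The defining conditions are preserved under locally uniform limits, and the Arzelà–Ascoli theorem applies.

(c) Let $F=L(\cdot-\theta)$. By Rademacher's theorem, the restriction of $F$ to the $C^1$ hypersurface $\partial\Theta$ is differentiable at $\sigma$-a.e. $y$. At such a point, all subgradients of $F$ have the same tangential component. By (1), the convex function $t\mapsto L((1+t)(y-\theta))$ is differentiable at $0$. So all subgradients also have the same inner product with $y-\theta$. The subgradient is therefore unique, and $F$ is differentiable at $y$, unless $n(y)'(y-\theta)=0$.

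In that case, the supporting hyperplane at $y$ contains $\theta$. Then $\theta\in\partial\Theta$, and $y$ lies in the unique supporting hyperplane at $\theta$. By regularity, such points $y$ form a $\sigma$-null set. □

PROOF OF LEMMA 2. Subtracting an affine function, we may assume that $F\ge0$ and that $F(x_0)=0$ at an interior point $x_0$. The set $Z=\{x\in\Theta:F(x)=0\}$ is compact and convex. A nonnegative affine function on a segment which vanishes at an inner point vanishes identically. Hence:

$(*)$ A normal chord which meets $Z$ at an interior point of $\Theta$ is contained in $Z$.

Suppose that $Z\ne\Theta$. Let $y$ be a point of $\Theta$ farthest from $Z$, and let $z$ be its nearest point in $Z$. The distance to $Z$ is a convex function, with gradient $(y-z)/\|y-z\|$ at $y$. Since $y$ maximizes it over $\Theta$, we have $y\in\partial\Theta$ and
$$n(y)=\frac{y-z}{\|y-z\|}.\tag{11}$$
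So $z$ lies on the normal chord at $y$. As $y\notin Z$, $(*)$ shows that $z\in\partial\Theta$.

Take points $z_j\to z$ in the open segment between $x_0$ and $z$. They belong to $Z$ and to the interior of $\Theta$. Let $y_j$ be a boundary point nearest to $z_j$. Then $y_j\to z$, and the normal chord at $y_j$ passes through $z_j$. By $(*)$, this chord is contained in $Z$. Since $\partial\Theta$ is $C^1$, the point $z-sn(z)$ is interior to $\Theta$ for some $s>0$. For large $j$, the point $y_j-sn(y_j)$ then lies in $\Theta$, and hence in $Z$. In the limit, $z-sn(z)\in Z$.

Because $z$ is the nearest point of $Z$ to $y$, this implies $n(z)'(y-z)\ge0$. The reverse inequality holds because $y\in\Theta$. Thus $y$ lies in the supporting hyperplane at $z$, and uniqueness of the supporting hyperplane at $y$ gives $n(y)=n(z)$. Then $n(y)'(y-z)=0$, which contradicts (11). □
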